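# Optimal Learning of VC Classes under Distributionally Robust Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is probabilistically robust at an example if it errs on at most a fraction $\rho$ of the example's random perturbations. When the perturbation law is only known to lie in an ambiguity set, this requirement becomes a distributionally robust chance constraint. We prove that every class of VC dimension $d$ is learnable under such constraints, for arbitrary ambiguity sets, if the learner may use level $\rho+\xi$. With $\kappa=1+\rho/\xi$, the worst-case realizable sample complexity is $\Theta(d\kappa\log(2\kappa)/\varepsilon)$ whenever $\rho+\xi\le1/3$ and $d\ge 8\log_2\kappa$. For smaller $d$, and for agnostic learning, our bounds match up to logarithmic factors. The lower bounds hold for all improper learners. Our predictor is randomized, and this is unavoidable: a class of VC dimension at most four cannot be learned with deterministic predictors even at level $2\rho$.

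## 1. Introduction

We consider binary classification in which the predictor receives a perturbed copy $z$ of the input $x$ and must still return the label $y$. Two models of the perturbation are common. In *adversarial robustness*, the prediction must be correct at every $z$ in a set $U(x)$. In *probabilistic robustness*, $z$ has a known law $p_x$, and the requirement is $\mathbb P_{z\sim p_x}[f(z)\ne y]\le\rho$.

The law of the perturbation is seldom known exactly. Given a family $\mathcal A(x)$ of possible laws, the natural requirement is the *distributionally robust chance constraint*

$$
\sup_{p\in\mathcal A(x)}\ \mathbb P_{z\sim p}[f(z)\neq y]\ \le\ \rho. \tag{1.1}
$$

Point masses give adversarial robustness, and singleton families give probabilistic robustness. Another example is $\mathcal A(x)=\{\mathcal N(x',\sigma^2I):x'\in U(x)\}$. In that case, (1.1) with $\rho<1/2$ implies that the Gaussian smoothing of $f$ is correct throughout $U(x)$.

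The learning problem is to find, from independent examples, a predictor that satisfies (1.1) at most future examples. The benchmark is the best member of a class $\mathcal H$ at level $\rho$, and the learner is evaluated at level $\rho+\xi$. Finite VC dimension is known to suffice for point masses and for singleton families. To our knowledge, it has remained open whether it suffices for general $\mathcal A$, and how many examples are needed. This paper answers the first question and gives sharp bounds for the second.

The difficulty is that the tools for the two special cases do not combine. The supremum in (1.1) destroys uniform convergence, which is the tool for singleton families. Majority voting, the tool for point masses, can double the error probability.

### 1.1. Related Work

Montasser, Hanneke and Srebro (2019) proved that VC classes are adversarially robustly learnable, although not properly. Montasser (2026) obtained sample complexity linear in $d$ by bagging, and Hanneke and Shaeiri (2026) obtained the optimal VC rates. These results allow no erroneous perturbation.

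Probabilistically robust learning is due to Robey et al. (2022). For a known perturbation law, Raman, Subedi and Tewari (2023) showed that proper learning can fail without slack, and that $\tilde O(d/(\xi^2\varepsilon^2))$ examples suffice with slack $\xi$. The same kind of additive slack is used for distributionally robust chance constraints in black-box optimization by Inatsu et al. (2022, Definition 4.1).

Wang et al. (2026) propose the worst case over perturbation laws as a robustness metric, and estimate it for a given classifier. Ahmadi et al. (2024) learn with the expectation of the left side of (1.1) as the risk, for families that are finite or have finitely many representatives. Neither work gives a guarantee for learning under (1.1) with unrestricted families.

Our proofs use several earlier ideas.

- The upper bound follows Montasser (2026) in averaging over subsamples, fixing the worst perturbation against the average, and leaving one example out. It then counts only the troublesome examples, as in Aden-Ali et al. (2024).
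- Running a realizable learner on subsets of an agnostic sample is the approach of Hopkins et al. (2022).
- The lower bounds hide a hypothesis among randomly excluded competitors, as in Montasser et al. (2019). They use a second-moment calculation for a path planted in a tree, as in Arias-Castro et al. (2008).
- Our logarithmic factor resembles the one for $\varepsilon$-nets (Komlós, Pach and Woeginger, 1992). Our threshold $2\rho$ resembles the one for promise satisfiability (Austrin, Guruswami and Håstad, 2017).

### 1.2. Contribution

Write $\kappa=1+\rho/\xi$ and let $n$ be the sample size.

- We give a learner with expected realizable risk $O(d\kappa\log(2\kappa)/n)$ for every $\mathcal A$, together with an agnostic version (Theorems 4.1 and 4.2).
- We show that the realizable rate is optimal, including its logarithm, when $d\ge8\log_2\kappa$. The factor $\kappa$ is necessary for every $d\ge1$ (Theorem 4.3).
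- It follows that ambiguity makes the slack exponentially more expensive. For fixed $\rho>0$, the cost is at least linear in $1/\xi$, whereas it is at most logarithmic for a known law.
- We show that deterministic predictors can learn all VC classes at every level above $2\rho$, but not at $2\rho$ (Theorem 4.4).

## 2. Preliminary

Let $\mathcal X$ be the space of inputs and $\mathcal Z$ the space of perturbed inputs. The two may coincide. Each $x$ has a nonempty set $\mathcal A(x)$ of probability measures on $\mathcal Z$. Let $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$ be nonempty with VC dimension at most $d$, where $d\ge1$. The learner knows $\mathcal H$ and $\mathcal A$. We assume that all maps below are measurable, which is automatic for countable spaces. We write $[n]=\{1,\dots,n\}$, and logarithms are natural unless indicated.

A *predictor* is a function $f:\mathcal Z\to[0,1]$, where $f(z)$ is the probability of predicting 1. It is *deterministic* if it takes values in $\{0,1\}$. Define

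$$
\operatorname{err}(f;x,y)=\sup_{p\in\mathcal A(x)}\int|f(z)-y|\,dp(z).
$$

We say that $f$ *meets* $(x,y)$ at level $\rho$ if $\operatorname{err}(f;x,y)\le\rho$, and *misses* it otherwise. For a distribution $D$ on $\mathcal X\times\{0,1\}$, let

$$
R_\rho(f;D)=\mathbb P_{(x,y)\sim D}[\operatorname{err}(f;x,y)>\rho],\qquad
\mathrm{OPT}_\rho(D)=\inf_{h\in\mathcal H}R_\rho(h;D).
$$

Throughout, $\rho\ge0$, $\xi>0$ and $\rho+\xi<1$. A learner maps $S\sim D^n$, possibly at random, to a predictor $\hat f$. We distinguish two settings.

**Realizable:** Some $h\in\mathcal H$ has $R_\rho(h;D)=0$. The aim is to make $\mathbb E R_{\rho+\xi}(\hat f;D)$ small.

**Agnostic:** $D$ is arbitrary. The aim is to make $\mathbb E R_{\rho+\xi}(\hat f;D)-\mathrm{OPT}_\rho(D)$ small.

### 2.1. Facts about VC Classes

We use three classical results.

**(F1)** For every probability measure $P$ on $\mathcal Z$ and $\epsilon\in(0,1]$, there is $\mathcal C\subseteq\mathcal H$ with $|\mathcal C|\le e(d+1)(2e/\epsilon)^d$ such that each $h\in\mathcal H$ has some $g\in\mathcal C$ with $P(h\ne g)\le\epsilon$ (Haussler, 1995).

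**(F2)** A class of VC dimension at most $m$ has at most $(et/m)^m$ patterns on $t\ge m$ points (Sauer, 1972).

**(F3)** In ordinary classification, the worst class of VC dimension $d$ has minimax expected risk $\Omega(\min\{1,d/n\})$ in the realizable setting. It has minimax expected excess risk $\Omega(\min\{1,\sqrt{d/n}\})$ in the agnostic setting (see Devroye, Györfi and Lugosi, 1996, Chapter 14).

## 3. Proposed Method

Call a sample *feasible* if one member of $\mathcal H$ meets all its examples at level $\rho$. For each feasible multiset $T$, including the empty one, fix such a member $h_T$. Any choice will do.

### 3.1. Clipped Vote

An average of hypotheses that satisfy (1.1) also satisfies it. However, a small share of bad hypotheses adds its whole weight to the error probability, which is too costly when $\rho$ is small. We therefore disregard small minorities and otherwise keep the vote nearly linear.

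**Definition 3.1.** Let $\eta=1/(10\kappa)$. For a feasible sample $S$, define

$$
f_S(z)=\psi\Big(2^{-|S|}\sum_{T\subseteq S}h_T(z)\Big),\qquad
\psi(t)=\min\Big\{1,\max\Big\{0,\frac{t-2\eta}{1-4\eta}\Big\}\Big\}.
$$

The sum runs over subsets of the sample's indices. Note that $\psi(1-t)=1-\psi(t)$.

### 3.2. Infeasible Samples and the Algorithm

In the agnostic setting, we apply the clipped vote to a random feasible subsample. Put

$$
B=300\,d\kappa\log(90\kappa),\qquad
\lambda=\sqrt{\frac{B}{n+1}\log\frac{e(n+1)}{B}}.
$$

We use $\lambda$ only when $n+1\ge B$, in which case $B/(n+1)\le\lambda\le1$.

> **Algorithm 1 (clipped bagging).**
>
> **Input:** a sample $S$ of size $n$.
>
> 1. In the realizable setting, set $I=S$.
> 2. In the agnostic setting, draw $s$ uniformly from $(0,\lambda)$. Then draw a feasible subsample $I\subseteq S$ with probability proportional to $s^{|I|}$.
>
> **Output:** $\hat f=f_I$.

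We make no claim about computational efficiency.

## 4. Theoretical Analysis

We begin with the guarantees for Algorithm 1. All proofs are in Appendix A.

**Theorem 4.1.** For every feasible sample $S=((x_i,y_i))_i$, at most $B$ indices $i$ satisfy
$$\operatorname{err}(f_{S\setminus i};x_i,y_i)>\rho+\xi.$$
Consequently, for every realizable $D$, Algorithm 1 satisfies
$$
\mathbb E R_{\rho+\xi}(\hat f;D)\le\frac{B}{n+1}.
$$

At $\rho=0$ we have $\kappa=1$, so this includes the rate $O(d/n)$ for adversarial robustness.

**Theorem 4.2.** If $n+1\ge B$, then for every $D$ the agnostic version of Algorithm 1 satisfies
$$
\mathbb E R_{\rho+\xi}(\hat f;D)\le \mathrm{OPT}_\rho(D)+\frac32\sqrt{\frac{B}{n+1}\log\frac{e(n+1)}{B}}.
$$

The next theorem shows that the dependence on $\kappa$ belongs to the problem and not to the algorithm.

**Theorem 4.3.** There is an absolute constant $c>0$ with the following property. Let $\rho+\xi\le1/3$ and

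$$
\Delta=\begin{cases}d\kappa\log(2\kappa)&\text{if } d\ge8\log_2\kappa,\\ d\kappa&\text{otherwise.}\end{cases}
$$

There are a class $\mathcal H$ of VC dimension at most $d$ and a map $\mathcal A$ such that, for every $n\ge1$ and every learner:

- some realizable $D$ has $\mathbb ER_{\rho+\xi}(\hat f;D)\ge c\min\{1,\Delta/n\}$;
- some $D$ has $\mathbb ER_{\rho+\xi}(\hat f;D)-\mathrm{OPT}_\rho(D)\ge c\min\{1,\sqrt{\Delta/n}\}$.

In the proof, hypotheses are paths in a tree. Two frequent examples force any good predictor to dominate a mixture of paths, up to an error of order $1/\kappa$. The other examples exclude random branches. A diffuse mixture is likely to put too much mass on excluded branches, so the learner can do no better than to commit to one path. It then needs order $\Delta$ examples to identify even the first step.

For comparison, we record what a routine covering argument gives when there is no ambiguity.

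**Proposition 4.1.** Suppose that every $\mathcal A(x)$ is a singleton, $D$ is realizable and $n\ge d$. If $T$ is a uniformly random subsample of $S$, then
$$
\mathbb ER_{\rho+\xi}(h_T;D)\le\frac{5d}{n+1}\log\frac{720(n+1)}{d\xi}.
$$

Finally, we identify the levels that deterministic predictors can attain.

**Theorem 4.4.** Let $0<\rho<1/2$.

- The deterministic predictor $\mathbf 1[\hat f\ge1/2]$ satisfies the risk bounds of Theorems 4.1 and 4.2 with $R_{2\rho+2\xi}$ in place of $R_{\rho+\xi}$.
- There are a class $\mathcal H$ of VC dimension at most 4 and a map $\mathcal A$ with the following property. For every $n$ and every learner that outputs deterministic predictors, some $D$ that is realizable at level $\rho$ has $\mathbb ER_{2\rho}(\hat f;D)\ge1/32$.

Table 1 collects the resulting sample sizes.

**Table 1.** Worst-case number of examples for expected excess risk $\varepsilon$, up to absolute constants, for small $\varepsilon$ and $\rho+\xi\le1/3$.

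| | Sufficient | Necessary if $d\ge8\log_2\kappa$ | Necessary for all $d$ |
|---|---|---|---|
| Realizable | $d\kappa\log(2\kappa)/\varepsilon$ | $d\kappa\log(2\kappa)/\varepsilon$ | $d\kappa/\varepsilon$ |
| Agnostic | $d\kappa\log(2\kappa)\log(1/\varepsilon)/\varepsilon^2$ | $d\kappa\log(2\kappa)/\varepsilon^2$ | $d\kappa/\varepsilon^2$ |

## 5. Conclusion

With any positive slack, VC classes are learnable under arbitrary distributionally robust chance constraints. We determined the realizable sample complexity up to constants for $d\ge8\log_2\kappa$, and the exact level at which deterministic prediction becomes impossible.

Two logarithmic gaps remain: a factor $\log(2\kappa)$ for smaller $d$, and a factor $\log(1/\varepsilon)$ in the agnostic setting. The lower bounds concern worst-case ambiguity sets, so particular families may admit faster rates.

# Appendix

## A. Proofs

### A.1. Proof of Theorem 4.1 and Proposition 4.1

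We first treat the case of one fixed measure per example.

**Lemma A.1.** Let $r\ge d$ and $\Lambda\ge1$. Let $q_1,\dots,q_r$ be nonzero measures on $\mathcal Z$, each of mass at most $\Lambda\xi$. Given labels $y_i$, put $a_i(h)=q_i(h\ne y_i)$. Let $T$ be a uniformly random subset of $[r]$. Let $h$ be a random member of $\mathcal H$, possibly dependent on $T$, with $a_i(h)\le\rho$ for all $i\in T$. Then

$$
\mathbb E\,\#\{i:a_i(h)>\rho+\xi/2\}\le \tfrac52\,d\log(720\Lambda r/d).
$$

*Proof.* Apply (F1) to the normalization of $q=\sum_iq_i$ with $\epsilon=d/(4\Lambda r)$. This gives a set $\mathcal C$, independent of $T$, with $\log|\mathcal C|\le d\log(8e^3\Lambda r/d)$. It contains some $\hat g$ with $q(h\ne\hat g)\le d\xi/4$. Hence $|a_i(h)-a_i(\hat g)|\ge\xi/4$ for at most $d$ indices.

For $g\in\mathcal C$, let $V_g=\{i:a_i(g)>\rho+\xi/4\}$. Then

$$
\#\{i:a_i(h)>\rho+\xi/2\}\le|V_{\hat g}|+d,\qquad |V_{\hat g}\cap T|\le d.
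$$

For each fixed $g$, we have $\mathbb E[(3/2)^{|V_g|}3^{-|V_g\cap T|}]=1$. Summing over $\mathcal C$ gives $\mathbb E(3/2)^{|V_{\hat g}|}\le3^d|\mathcal C|$. By Jensen's inequality and $1/\log(3/2)<5/2$,

$$
\mathbb E|V_{\hat g}|\le\tfrac52\,d\log(24e^3\Lambda r/d).
$$

Adding $d$ and using $24e^{3.4}<720$ completes the proof. ∎

**Proof of Theorem 4.1.** Let $J$ be the set of indices $i$ with $\operatorname{err}(f_{S\setminus i};x_i,y_i)>\rho+\xi$, and let $r=|J|$. We may assume $r\ge d$. Let $T$ be a uniformly random subset of the indices of $S$, and put

$$
\phi_i(z)=\mathbb P[h_T(z)\ne y_i\mid i\notin T].
$$

The symmetry of $\psi$ gives $|f_{S\setminus i}-y_i|=\psi(\phi_i)$. For $i\in J$, choose $p_i\in\mathcal A(x_i)$ with $\int\psi(\phi_i)\,dp_i>\rho+\xi$. We have $(1-4\eta)\psi(t)\le(t-\eta)\mathbf 1[t>2\eta]$ and $\eta(\rho+\xi)=\xi/10$. Therefore

$$
\int_{\{\phi_i>2\eta\}}(\phi_i-\eta)\,dp_i>\rho+\tfrac35\xi .
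$$

Restrict $p_i$ to $\{\phi_i>2\eta\}$ and scale it down to a measure $q_i\le p_i$ with

$$
\int(\phi_i-\eta)\,dq_i=\rho+\tfrac35\xi. \tag{A.1}
$$

The integrand exceeds $\eta$ almost everywhere with respect to $q_i$. Thus $q_i$ has mass at most $(\rho+\xi)/\eta=10\kappa^2\xi$. These measures depend on $S$ but not on $T$. Since $q_i\le p_i$, we have $q_i(h_T\ne y_i)\le\rho$ whenever $i\in T$.

Let $E_i$ be the event $q_i(h_T\ne y_i)>\rho+\xi/2$. Suppose that $\mathbb P[E_i\mid i\notin T]\le\eta$. Then, for every $z$,

$$
\phi_i(z)-\eta\le\mathbb P[h_T(z)\ne y_i,\ E_i^c\mid i\notin T].
$$

Integrating against $q_i$ bounds the left side of (A.1) by $\rho+\xi/2$, a contradiction. Hence $\mathbb P[E_i]\ge\eta/2$ for every $i\in J$.

Lemma A.1, applied to the indices in $J$ with $\Lambda=10\kappa^2$, now gives

$$
\frac r{20\kappa}\le\tfrac52\,d\log(7200\kappa^2r/d).
$$

Put $u=r/(d\kappa)$. Since $\log u\le u/100+\log100$,

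$$
u\le50\log(7200\kappa^3u)\le u/2+50\log(720000\kappa^3).
$$

Thus $u\le300\log(90\kappa)$, that is, $r\le B$.

For realizable $D$, a sample of size $n+1$ is almost surely feasible. By exchangeability, the expected risk of Algorithm 1 equals the expected fraction of its indices that are missed when left out. This is at most $B/(n+1)$. ∎

**Proof of Proposition 4.1.** Fix a feasible sample of size $n+1$, and let $q_i$ be the unique member of $\mathcal A(x_i)$. With $E_i$ as above, the learner trained without example $i$ misses it with probability at most $\mathbb P[E_i\mid i\notin T]\le2\mathbb P[E_i]$. Apply Lemma A.1 with $r=n+1$ and $\Lambda=1/\xi$, and use exchangeability. ∎

### A.2. Proof of Theorem 4.2

Fix a sample of size $m=n+1$. Let $M$ be the size of its largest feasible subsample, and put

$$
\Phi(s)=\sum_{J\subseteq[m]\text{ feasible}}s^{|J|}.
$$

Subsets of feasible sets are feasible. Therefore $\Phi(0)=1$, $\Phi'\le m\Phi$ and $\Phi(s)\ge(1+s)^M$.

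Given $s$, let $w_i(s)$ be the probability that the algorithm, run without example $i$, meets that example at level $\rho+\xi$. The normalizing constant of its distribution over subsamples $I$ is at most $\Phi(s)$. Keep only those $I$ for which $J=I\cup\{i\}$ is feasible. Theorem 4.1, applied to each $J$, gives

$$
\sum_{i=1}^mw_i(s)\ \ge\ \frac1{\Phi(s)}\sum_{J\text{ feasible}}s^{|J|-1}(|J|-B)_+\ \ge\ \frac{\Phi'(s)}{\Phi(s)}-\min\Big\{m,\frac Bs\Big\}.
$$

Integrate over $(0,\lambda)$. Using $B/m\le\lambda\le1$ and $\log(1+\lambda)\ge\lambda-\lambda^2/2$, we obtain

$$
\frac1{\lambda m}\int_0^\lambda\sum_iw_i(s)\,ds
\ \ge\ \frac{M\log(1+\lambda)-B\log(e\lambda m/B)}{\lambda m}
\ \ge\ \frac Mm-\frac32\lambda .
$$

Now draw the sample from $D^m$. By exchangeability, the left side has expectation $1-\mathbb ER_{\rho+\xi}(\hat f;D)$. Also $\mathbb EM/m\ge1-R_\rho(h;D)$ for every $h\in\mathcal H$. The theorem follows. ∎

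### A.3. Proof of Theorem 4.3

Suppose first that $\kappa<193$. Take $\mathcal X=\mathcal Z$ and $\mathcal A(x)=\{\delta_x\}$. Then $R_\rho(h;D)$ is the ordinary risk of $h$. Since $\rho+\xi<1/2$, the risk $R_{\rho+\xi}(f;D)$ is at least the ordinary risk of $\mathbf 1[f\ge1/2]$. As $\Delta=O(d)$, the theorem follows from (F3).

Assume from now on that $\kappa\ge193$. Let $K$ be the largest power of two with $K\le\rho/(48\xi)$. Then $K\ge4$ and $K>(\kappa-1)/96$.

#### Step 1: From a set system to a learning problem

Let $\Theta$ be a set, and let $\mathcal Z$ be a family of subsets of $\Theta$ that contains $\emptyset$ and $\Theta$. Take

$$
\mathcal H=\{h_\theta:\theta\in\Theta\},\qquad h_\theta(A)=\mathbf 1[\theta\in A].
$$

For each finite $G\subseteq\Theta$ and $y\in\{0,1\}$, introduce an input $x_{G,y}$ with

$$
\mathcal A(x_{G,y})=\{p\text{ finitely supported on }\mathcal Z:\ p(h_\theta\ne y)\le\rho\text{ for all }\theta\in G\}. \tag{A.2}
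$$

This set contains $\delta_\emptyset$ or $\delta_\Theta$, so it is nonempty. We abbreviate the example $(x_{G,y},y)$ to $\langle G,y\rangle$. If $\theta\in G$, then $h_\theta$ meets it at level $\rho$. For the rest of this subsection, $\Theta$ is finite and $f$ is evaluated at level $\rho+\xi$.

**Lemma A.2.** Suppose $f$ meets $\langle\Theta,0\rangle$ and $\langle\Theta,1\rangle$. Then there is a probability measure $Q$ on $\Theta$ such that $f$ misses $\langle G,0\rangle$ whenever some $A\in\mathcal Z$ satisfies $A\cap G=\emptyset$ and $Q(A)>1/(8K)$.

*Proof.* Put $u=f(\emptyset)$ and $v=1-f(\Theta)$. The measure $(1-\rho)\delta_\emptyset+\rho\delta_\Theta$ lies in $\mathcal A(x_{\Theta,0})$, so $(1-\rho)u-\rho v\le\xi$. Symmetrically, $(1-\rho)v-\rho u\le\xi$. Adding these and using $\rho\le1/3$ gives $u+v\le6\xi\le2\xi/\rho$. Set $\tau=3\xi/\rho$.

Let $\nu$ be any distribution on $\mathcal Z$, and put $t=\max_\theta\nu(h_\theta=0)$. Then

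$$
\rho\nu+\rho(1-t)\delta_\emptyset+(1-2\rho+\rho t)\delta_\Theta\ \in\ \mathcal A(x_{\Theta,1}).
$$

Hence $\rho\int(1-f)\,d\nu+\rho(1-t)(1-u)\le\rho+\xi$, which implies

$$
\min_\theta\int(h_\theta-f)\,d\nu\le u+\xi/\rho\le\tau .
$$

By the minimax theorem, some $Q$ satisfies $Q(A)\le f(A)+\tau$ for all $A\in\mathcal Z$.

If $A\cap G=\emptyset$, then $\rho\delta_A+\rho\delta_\Theta+(1-2\rho)\delta_\emptyset\in\mathcal A(x_{G,0})$. If $f$ meets $\langle G,0\rangle$, it follows that $f(A)\le v+\xi/\rho\le\tau$. In that case $Q(A)\le2\tau\le1/(8K)$. ∎

#### Step 2: Two set systems

Consider the rooted tree of depth $L=K/4$ in which each internal node has $N$ children. Identify each leaf with its path from the root. Let $\Theta$ be the set of $r$-tuples $\theta=(\theta_1,\dots,\theta_r)$ of leaves. Let $\Theta_{j,v}$ be the set of $\theta$ for which $\theta_j$ passes through the node $v$.

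A *marking* $M$ selects a set $M_v$ of children at each internal node $v$. Put

$$
G_{j,M}=\{\theta:\theta_j\text{ contains no marked node}\}.
$$

Under the *null law* $P_0$, the sets $M_v$ are independent. We use two choices of parameters.

**(I) If $d<8\log_2\kappa$,** take $N=2$ and $r=d$. Mark each child independently with probability $1/K$. Let $\mathcal Z$ consist of $\emptyset$ and all sets $\Theta_{j,v}$. Two sets with the same $j$ are nested or disjoint, so they are not shattered. Hence the VC dimension is at most $d$.

**(II) If $d\ge8\log_2\kappa$,** take $r=1$, $m=\lfloor d/8\rfloor$ and $N=K^m$. Note that $m\ge\log_2K\ge2$. Identify the children of each node with $\mathbb F^m$, where $\mathbb F$ is the field with $K$ elements. Let

$$
M_v=\{w\in\mathbb F^m:a_v\cdot w=b_v\},
$$

with $(a_v,b_v)$ uniform on $\mathbb F^m\times\mathbb F$. Let $\mathcal Z$ consist of all sets

$$
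A_{W,M}=\bigcup_{v\in W}\ \bigcup_{w\in M_v}\Theta_{1,w},
$$

where $M$ is any marking of this form and $W$ is any set of at most $K$ internal nodes. Both $\emptyset$ and $\Theta$ occur, since $a_v=0$ is allowed.

We check the VC dimension in (II). Suppose some affine equations are shattered by the points of $\mathbb F^m$. They have a common solution, and each can be violated while the others hold. Their coefficient vectors are therefore linearly independent, so there are at most $m$ of them.

Now take $t=8m$ members of $\mathcal Z$. Together they involve at most $tK$ nodes. A path through none of these nodes lies in none of the $t$ sets. For any other path, let $v$ be its deepest involved node. The path's membership pattern is determined by $v$ and by which of the at most $t$ equations at $v$ its next step satisfies. By (F2), the number of patterns is at most

$$
1+8mK(8e)^m\le1+8m(16e)^m<2^{8m}.
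$$

Thus the VC dimension is less than $8m\le d$.

In both constructions, **each non-root node is marked with probability $1/K$ under $P_0$, and these events are pairwise independent.** In (II), this holds because $(a\cdot w-b,\ a\cdot w'-b)$ is uniform on $\mathbb F^2$ for $w\ne w'$.

Set $\Gamma=rK\log N$. We have $K\ge\kappa/97$ and $K^5\ge2\kappa$, and in (II) also $m\ge d/16$. Hence $\Gamma\ge c'\Delta$ for an absolute constant $c'>0$.

#### Step 3: The distributions

Fix $\alpha\in(0,1]$ and $\pi\in(0,1/3]$. For a leaf $\ell$, define the law $P_\ell$ of a marking by

$$
\frac{dP_\ell}{dP_0}(M)=\prod_{w\in\ell,\ w\ne\text{root}}
\begin{cases}1-\alpha&\text{if } w\text{ is marked},\\ 1+\alpha/(K-1)&\text{otherwise.}\end{cases}
$$

Each factor has mean one and involves a different $M_v$, so the sets $M_v$ remain independent. Non-root nodes on $\ell$ are marked with probability $(1-\alpha)/K$. By pairwise independence, all other non-root nodes are still marked with probability $1/K$. The total variation distance between $P_\ell$ and $P_0$ is at most $L\alpha/K\le1/4$.

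Let $\beta_\ell(\ell')$ be the $P_\ell$-probability that the path $\ell'$ contains a marked node. It lies between

$$
\beta_*=1-\Big(1-\frac{1-\alpha}K\Big)^L\qquad\text{and}\qquad\beta^*=1-\Big(1-\frac1K\Big)^L\le\frac14 .
$$

It equals $\beta_*$ if $\ell'=\ell$, and it equals $\beta^*$ if the first steps of $\ell$ and $\ell'$ differ. Moreover,

$$
\beta^*-\beta_*\ge\frac{\alpha L}K\Big(1-\frac1K\Big)^{L-1}\ge\frac{3\alpha}{16}. \tag{A.3}
$$

Define $D_\theta$ as follows. With probability $\pi$, draw $j$ uniformly from $[r]$, draw $M\sim P_{\theta_j}$, and return $\langle G_{j,M},0\rangle$. Otherwise return $\langle\Theta,0\rangle$ or $\langle\Theta,1\rangle$ with equal probabilities. Then $R_\rho(h_\theta;D_\theta)\le\pi\beta_*$. In particular, $D_\theta$ is realizable when $\alpha=1$.

#### Step 4: No predictor improves on a tuple of paths

**Lemma A.3.** For every predictor $f$ there is $\hat\theta\in\Theta$, depending only on $f$, such that for all $\theta$,

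$$
R_{\rho+\xi}(f;D_\theta)\ge\frac\pi r\sum_{j=1}^r\beta_{\theta_j}(\hat\theta_j).
$$

*Proof.* If $f$ misses $\langle\Theta,0\rangle$ or $\langle\Theta,1\rangle$, its risk is at least $(1-\pi)/2\ge\pi$, and any $\hat\theta$ works. Otherwise take $Q$ from Lemma A.2 and fix $j$.

Call a node $v$ *heavy* if $Q(\Theta_{j,v})>1/(8K)$. The root is heavy, and so are all ancestors of a heavy node. If a heavy node $w$ is marked, then $f$ misses $\langle G_{j,M},0\rangle$. To see this, apply Lemma A.2 with $A=\Theta_{j,w}$ in (I), and with $A=A_{\{v\},M}$ in (II), where $v$ is the parent of $w$.

If there is a heavy leaf, let $\hat\theta_j$ be one. Its whole path is heavy, so $f$ misses $\langle G_{j,M},0\rangle$ with $P_{\theta_j}$-probability at least $\beta_{\theta_j}(\hat\theta_j)$.

Suppose there is no heavy leaf. We show that $f$ misses $\langle G_{j,M},0\rangle$ with $P_0$-probability at least $1/2$. The $P_{\theta_j}$-probability is then at least $1/4\ge\beta^*$, so any $\hat\theta_j$ works.

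*Case 1: there are at least $K$ heavy non-root nodes.* Choose $K$ of them, and let $Y$ be the number that are marked. Pairwise independence gives $\mathbb EY=1$ and $\mathbb EY^2\le2$. Hence $P_0[Y>0]\ge1/2$.

*Case 2: the set $W$ of heavy nodes has size at most $K$.* Let $\partial W$ be the set of non-heavy children of nodes in $W$. As no leaf is heavy, the sets $\Theta_{j,w}$ with $w\in\partial W$ partition $\Theta$. Each has mass at most $1/(8K)$, so $|\partial W|\ge8K$. This is impossible in a binary tree, so we are in (II).

The set $A_{W,M}$ belongs to $\mathcal Z$ and is disjoint from $G_{1,M}$. Its $Q$-mass is at least

$$
Y=\sum_{w\in\partial W}Q(\Theta_{1,w})\,\mathbf 1[w\text{ is marked}].
$$

We have $\mathbb EY=1/K$, and pairwise independence gives

$$
\operatorname{Var}Y\le\frac1K\sum_{w\in\partial W}Q(\Theta_{1,w})^2\le\frac1{8K^2}.
$$

By Chebyshev's inequality, $Y>1/(2K)$ with probability at least $1/2$. On that event, Lemma A.2 shows that $f$ misses the example. ∎

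#### Step 5: The first step is hard to identify

**Lemma A.4.** Suppose $\pi\alpha^2\le\Gamma/(16n)$. Let $\theta$ be uniform on $\Theta$ and let $S\sim D_\theta^n$. For each $j$, every estimator of the first step of $\theta_j$ is wrong with probability at least $1/5$.

*Proof.* We may reveal to the estimator the mixture component, the index and the marking behind each example. Condition on its internal randomness and on the coordinates of $\theta$ other than $j$.

Let $\mathbb E_0$ refer to the sample obtained by using $P_0$ in place of $P_{\theta_j}$. Let $Z_\ell$ be the likelihood ratio of the sample under $\theta_j=\ell$ against this law.

Suppose $\ell$ and $\ell'$ share exactly their first $k$ steps. Each shared step contributes a factor $1+\alpha^2/(K-1)$ to the $P_0$-mean of the product of their marking densities. The node where they split contributes a factor 1, by pairwise independence. All later nodes also contribute 1. Therefore

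$$
\mathbb E_0[Z_\ell Z_{\ell'}]
=\Big(1+\frac\pi r\Big[\Big(1+\frac{\alpha^2}{K-1}\Big)^k-1\Big]\Big)^n
\le\exp\Big(\frac{2\pi n\alpha^2k}{rK}\Big)\le N^{k/8}.
$$

The first inequality uses $k\le K/4$, $K-1\ge3K/4$, and $e^x\le1+\frac32x$ on $[0,1/3]$.

For a child $w$ of the root, let $\bar Z_w$ be the average of $Z_\ell$ over the paths through $w$. For two independent such paths, $k$ is stochastically dominated by the law $(1-1/N)N^{-(i-1)}$ on $i\ge1$. Since $N^{1/8}\le1+(N-1)/8$,

$$
\mathbb E_0\bar Z_w^2\le\frac{(N-1)N^{1/8}}{N-N^{1/8}}\le\frac87N^{1/8}.
$$

An estimator $\hat w$ is therefore correct with probability

$$
\frac1N\mathbb E_0\bar Z_{\hat w}\le\frac1N\Big(\sum_w\mathbb E_0\bar Z_w^2\Big)^{1/2}\le\Big(\frac87N^{-7/8}\Big)^{1/2}<\frac45,
$$

because $N\ge2$. ∎

To finish, apply Lemma A.3 to the learner's output and Lemma A.4 to the resulting $\hat\theta$. Whenever $\pi\alpha^2\le\Gamma/(16n)$, inequality (A.3) gives, on average over $\theta$,

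$$
\mathbb ER_{\rho+\xi}(\hat f;D_\theta)-\mathrm{OPT}_\rho(D_\theta)\ \ge\ \frac\pi5(\beta^*-\beta_*)\ \ge\ \frac{3\pi\alpha}{80}.
$$

So the same bound holds for some $\theta$. For the realizable claim, take $\alpha=1$ and $\pi=\min\{1/3,\Gamma/(16n)\}$. For the agnostic claim, take $\pi=1/3$ and $\alpha=\min\{1,\sqrt{3\Gamma/(16n)}\}$. ∎

### A.4. Proof of Theorem 4.4

The first claim follows from the pointwise inequality $|\mathbf 1[f\ge1/2]-y|\le2|f-y|$.

For the second, use (A.2) with $\Theta=\{1,2,\dots\}$. Let $\mathcal Z$ consist of the sets that differ from some prefix $[i]$, $i\ge0$, in at most four elements, together with their complements. Five such sets have at most 20 exceptional elements and five cut points. They therefore admit at most $20+6<2^5$ membership patterns, so the VC dimension is at most 4. Below, $f$ is deterministic and is evaluated at level $2\rho$.

**Step 1: $f$ must behave like a majority vote.** Suppose $f$ meets $\langle G,y\rangle$, where $G\ne\emptyset$. We claim that some probability measure $Q$ on $G$ satisfies

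$$
Q\{\theta:h_\theta(A)\ne y\}\ge1/2\quad\text{whenever }f(A)\ne y. \tag{A.4}
$$

Suppose not. The sets $A$ have finitely many traces on $G$, so the minimax theorem applies. It gives a finitely supported distribution $\nu$ on $\{A:f(A)\ne y\}$ with $t=\max_{\theta\in G}\nu(h_\theta\ne y)<1/2$.

Choose $s\in(2\rho,1]$ with $st\le\rho$. Mix $\nu$, with weight $s$, with the point mass at $\emptyset$ if $y=0$, or at $\Theta$ if $y=1$. The mixture lies in $\mathcal A(x_{G,y})$, and $f$ errs under it with probability at least $s>2\rho$. This contradiction proves (A.4).

**Step 2: three voters cannot all be excluded.** Let $N=6\cdot2^n$, and suppose $f$ meets $\langle[N],1\rangle$. Take the corresponding $Q$ from (A.4). Let $J$ consist of three points of $[N]$ with the largest $Q$-masses. We claim that $f$ misses $\langle G,0\rangle$ for every nonempty $G\subseteq[N]\setminus J$.

Otherwise, (A.4) gives a measure $Q'$ on $G$ for this example. For $A\in\mathcal Z$,

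$$
Q'(A)<\tfrac12\ \Longrightarrow\ f(A)=0\ \Longrightarrow\ Q(A)\le\tfrac12 .
$$

Taking complements, $Q'(A)>1/2$ implies $Q(A)\ge1/2$.

Let $i$ be least with $Q'([i])\ge1/2$, and let $i'$ be least with $Q'([i'])>1/2$. Both lie in $G$, and so outside $J$. The sets

$$
A=[i-1]\cup J,\qquad A'=([i]\cup\{i'\})\setminus J
$$

belong to $\mathcal Z$ and satisfy $Q'(A)<1/2<Q'(A')$. Hence $Q(A)\le Q(A')$. Cancelling $Q([i-1]\setminus J)$ gives $Q(J)\le Q(\{i,i'\})$. This is impossible, because the three largest masses have a strictly larger sum than any two of the others.

**Step 3: the distributions.** For $\theta\in[N]$, let $D_\theta$ return $\langle[N],1\rangle$ with probability $1/2$. Otherwise it returns $\langle G,0\rangle$, where $G$ contains $\theta$ and contains each other point of $[N]$ independently with probability $1/2$. This distribution is realizable by $h_\theta$.

Draw $\theta$ uniformly from $[N]$. Given the sample, $\theta$ is uniform on the intersection $I$ of the observed sets. If $k\le n$ examples have label 0, then $|I|-1$ is binomial with parameters $N-1$ and $2^{-k}$. Hence $\mathbb E[1/|I|]\le2^n/N=1/6$.

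Let $J$ be the set from Step 2 for the learner's output, with $J=\emptyset$ if that output misses $\langle[N],1\rangle$. Then $\mathbb P[\theta\in J]\le3\,\mathbb E[1/|I|]\le1/2$.

Suppose $\theta\notin J$. If the output misses $\langle[N],1\rangle$, its risk is at least $1/2$. Otherwise a fresh $G$ avoids $J$ with probability $1/8$, so by Step 2 the risk is at least $1/16$. The expected risk is therefore at least $1/32$ on average over $\theta$, and hence for some $\theta$. ∎
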